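# A short proof of strong convergence of a viscosity method for the monotone split generalized equilibrium problem with multiple output sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Godwin, Mewomo, and Alakoya proved strong convergence of a self-adaptive viscosity method for a split generalized equilibrium problem with multiple output sets, constrained by the fixed points of countably many multivalued demicontractive mappings in a real Hilbert space. We give a short proof of their theorem. As in their setting, the problem is consistent, the bifunctions are monotone with everywhere defined resolvents, and the mappings share a demicontractivity constant and satisfy the demiclosedness and common endpoint conditions. The conditions on the parameters are unchanged. The proof examines only the steps that fail to contract. It needs neither a preliminary bound on the iterates nor a convergence lemma for real sequences.

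**Keywords:** split generalized equilibrium problem, multiple output sets, viscosity approximation, multivalued demicontractive mapping, strong convergence

**MSC 2020:** 47H09, 47H10, 47J25

## 1 Introduction

Let $A$ be a bounded linear operator between real Hilbert spaces. The split feasibility problem of Censor and Elfving [1] asks for a point of one closed convex set whose image under $A$ lies in another. Kazmi and Rizvi [2] took the two sets to be solution sets of generalized equilibrium problems, that is, sets of the form
$$\mathrm{GEP}(F,\phi):=\{x\in C: F(x,y)+\phi(x,y)\ge 0\quad\forall y\in C\},$$
where $C$ is closed and convex and $F,\phi:C\times C\to\mathbb R$. Reich and Tuyen [3] studied split null point problems with several output spaces.

In 2023, Godwin, Mewomo, and Alakoya [4] combined these models into the split generalized equilibrium problem with multiple output sets (SGEPMOS). With fixed point constraints added, their problem is to find a point of
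$$\Gamma:=\bigcap_{j=1}^{\infty}\mathrm{Fix}(S_j)\cap \mathrm{GEP}(F,\phi)\cap\bigcap_{i=1}^{N}A_i^{-1}\big(\mathrm{GEP}(F_i,\phi_i)\big),\tag{1}$$
where the $A_i$ are bounded linear operators and the $S_j$ are multivalued demicontractive mappings. Their main result [4, Theorem 4.3] is the strong convergence of a self-adaptive version of Moudafi's viscosity method [5]. They first bound the iterates, then derive a recursive estimate, and finally apply a lemma of Saejung and Yotkaew [6] on real sequences.

This is the usual pattern for such methods. The last step may rest instead on the lemmas of Xu [7] and Maingé [8], or on that of He and Yang [9]. Another known variant divides the residual by the viscosity parameter and places it in the error term of Xu's lemma. Aoyama and Kohsaka [10] proved a general viscosity theorem for sequences of quasinonexpansive mappings, and Aoyama [11] obtained short proofs by reduction to theorems of this kind. The short proof for Halpern's iteration in Khatibzadeh and Mohebbi [12, Theorem 2.3] again uses boundedness and [6]. Recently, Barros et al. [13, Lemma 3.1] used a further lemma on real sequences to treat Halpern's iteration in $\mathbb R^n$.

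In this article, we prove the theorem of [4] directly, under the hypotheses listed in Section 3. Let $\hat x$ be the expected limit and $\alpha_n$ the viscosity parameter. We show that there is $\kappa>0$ such that, for every $\varepsilon>0$,
$$\|x_{n+1}-\hat x\|^2\le\max\{\varepsilon,\ (1-\kappa\alpha_n)\|x_n-\hat x\|^2\}\quad\text{for all large } n.\tag{2}$$
Convergence follows by iterating (2). The argument has three features.

1. There is no boundedness lemma. At the indices where (2) fails, one inequality bounds the iterates, forces the residuals to zero, and gives a contradiction.
2. None of the lemmas or convergence theorems of [6–13] is used or reproved. A weakly convergent subsequence is extracted once.
3. Both inner steps of the algorithm are estimated by the Cauchy–Schwarz inequality. The norm identity for infinite convex combinations and the demiclosedness principle, both quoted in [4], are not invoked.

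Several ingredients are borrowed. Attending to the steps at which the error fails to decrease is Maingé's idea [8]; here we attend to those at which it fails to decrease by the factor $1-\kappa\alpha_n$. At such steps, the iterates satisfy an inequality of the kind familiar from the *implicit* schemes of Browder [14] and Xu [15], which is why the proof is short. The description of a fixed point set by half-spaces follows Bauschke and Combettes [16]. Lemmas 4.2 and 4.3 are streamlined forms of steps in [4].

Section 2 fixes the terminology, and Section 3 states the algorithm and its hypotheses. Section 4 contains the proof. Section 5 specializes the result to variational inequalities, Section 6 shows that monotonicity cannot be dropped, and Section 7 concludes.

## 2 Preliminaries

All Hilbert spaces are real. The arrows $\to$ and $\rightharpoonup$ stand for strong and weak convergence. The metric projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive and satisfies $\langle x-P_Dx,\,q-P_Dx\rangle\le0$ for all $q\in D$. We write $CB(H)$ for the family of nonempty closed bounded subsets of $H$, with the Hausdorff metric
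$$\mathcal H(X,Y):=\max\Big\{\sup_{x\in X}\mathrm{dist}(x,Y),\ \sup_{y\in Y}\mathrm{dist}(y,X)\Big\}.$$

**Definition 2.1.** Let $S:H\to CB(H)$, and suppose that $\mathrm{Fix}(S):=\{p:p\in Sp\}$ is nonempty. The mapping $S$ is *demicontractive* with constant $k\in[0,1)$ if
$$\mathcal H^2(Sx,Sp)\le\|x-p\|^2+k\,\mathrm{dist}^2(x,Sx)\quad\forall x\in H,\ p\in \mathrm{Fix}(S).$$
We call $I-S$ *demiclosed at zero* if $x_n\rightharpoonup x$ and $\mathrm{dist}(x_n,Sx_n)\to0$ imply $x\in Sx$.

For a nonempty closed convex set $C\subset H$, bifunctions $F,\phi:C\times C\to\mathbb R$, and $r>0$, we need only the following.

**Assumption 2.2.** The sum $G:=F+\phi$ is monotone, that is, $G(x,y)+G(y,x)\le0$ for all $x,y\in C$. Moreover, its resolvent is everywhere defined: for each $s\in H$ there is $w\in C$ with
$$G(w,y)+\frac1r\langle y-w,\,w-s\rangle\ge0\quad\forall y\in C.\tag{3}$$

**Remark 2.3.** This covers the setting of [4]. There the bifunctions satisfy [4, Assumption 2.9], and the resolvent used in the algorithm is defined, in [4, Lemma 2.10], for monotone $\phi$. Hence $G$ is monotone, vanishes on the diagonal, is convex and lower semicontinuous in its second variable, and is upper hemicontinuous:
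$$\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)\quad\forall x,y,z\in C.$$
For every such $G$, inequality (3) is solvable for all $s\in H$ and $r>0$, by a classical result of Blum and Oettli [17]; see also [18, Lemma 2.12]. This result serves only to ensure that the operators in the algorithm exist. The monotonicity of $\phi$ is not repeated in the statement of [4, Theorem 4.3], but Example 6.1 shows that it cannot simply be omitted.

The next lemma is standard, and we include its proof.

**Lemma 2.4.** *Under Assumption 2.2, the solution $w=:T_r^{(F,\phi)}s$ of (3) is unique. The mapping $R:=I-T_r^{(F,\phi)}$ vanishes exactly on $\mathrm{GEP}(F,\phi)$, and*
$$\|Rs-Rt\|^2\le\langle Rs-Rt,\,s-t\rangle\quad\forall s,t\in H.\tag{4}$$

*Proof.* Let $w$ and $w'$ solve (3) for $s$ and $t$, respectively. Test each inequality at the other solution and add. Monotonicity gives
$$\langle (s-w)-(t-w'),\,w-w'\rangle\ge0.$$
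For $s=t$, this forces $w=w'$. In general it is (4), since $w-w'=(s-t)-(Rs-Rt)$. Finally, $w=s$ solves (3) exactly when $s\in\mathrm{GEP}(F,\phi)$. □

## 3 Main results

We now state the setting and the algorithm of [4]. Let $H_0=H,H_1,\dots,H_N$ be Hilbert spaces, and put $A_0=I$, $C_0=C$, $F_0=F$, and $\phi_0=\phi$. The standing hypotheses are as follows.

- **(H1)** For $0\le i\le N$, the operator $A_i:H\to H_i$ is bounded and linear, and $C_i\subset H_i$ is nonempty, closed, and convex. The bifunctions $F_i,\phi_i$ on $C_i\times C_i$ satisfy Assumption 2.2 with $r=r_i>0$.
- **(H2)** For $j\ge1$, the mapping $S_j:H\to CB(H)$ is demicontractive with constant $k_j$, and $I-S_j$ is demiclosed at zero. Also, $k:=\sup_jk_j<1$, and $S_jp=\{p\}$ for every $j$ and every common fixed point $p$ of the family.
- **(H3)** The set $\Gamma$ in (1) is nonempty, and $g:H\to H$ is a contraction with constant $\rho\in(0,1)$.

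Write $R_i:=I-T_{r_i}^{(F_i,\phi_i)}$.

**Algorithm 3.1** ([4]).

**Step 0:** Choose $x_0\in H$ and set $n=0$.

**Step 1:** For $0\le i\le N$, put
$$w_{i,n}=R_iA_ix_n,\qquad \tau_{i,n}=\theta_{i,n}\frac{\|w_{i,n}\|^2}{\|A_i^*w_{i,n}\|^2+\eta_{i,n}},$$
and form
$$v_n=\sum_{i=0}^N\beta_{i,n}\big(x_n-\tau_{i,n}A_i^*w_{i,n}\big).$$

**Step 2:** Choose any $z_n^j\in S_jv_n$ for $j\ge1$, and form
$$y_n=\gamma_{n,0}v_n+\sum_{j=1}^\infty\gamma_{n,j}z_n^j.$$

**Step 3:** Put
$$x_{n+1}=\alpha_ng(x_n)+\delta_nx_n+\mu_ny_n,$$
increase $n$ by one, and return to Step 1.

The parameters $\alpha_n,\delta_n,\mu_n,\gamma_{n,j}$ lie in $(0,1)$, and the following conditions are imposed.

- **(A1)** $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, $\alpha_n+\delta_n+\mu_n=1$, and $\mu_n\in[a,b]\subset(0,1)$.
- **(A2)** $\sum_{j\ge0}\gamma_{n,j}=1$, and $\liminf_n\gamma_{n,j}(\gamma_{n,0}-k)>0$ for each $j\ge1$.
- **(A3)** $\beta_{i,n}\in[c,d]\subset(0,1)$, $\sum_{i=0}^N\beta_{i,n}=1$, and $\theta_{i,n}\in[e,f]\subset(0,2)$.
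- **(A4)** $0<\eta_{i,n}\le K<\infty$.

**Remark 3.2.** The numbers $\eta_{i,n}$ are called $\phi_{i,n}$ in [4]. Condition (A2) implies $\liminf_n\gamma_{n,j}>0$ for each $j\ge1$ and $\liminf_n(\gamma_{n,0}-k)>0$. We may therefore fix $\sigma>0$ and $n_0$ such that
$$\sigma\le 2-f\qquad\text{and}\qquad\sigma\le\gamma_{n,0}-k\quad\forall n\ge n_0.\tag{5}$$

## 4 Convergence analysis

Throughout this section, (H1)–(H3) and (A1)–(A4) are in force. We begin by writing $\Gamma$ as the solution set of a system of affine inequalities.

**Lemma 4.1.** *A point $p\in H$ belongs to $\Gamma$ if and only if, for all $x\in H$,*
$$\|R_iA_ix\|^2\le\langle A_i^*R_iA_ix,\,x-p\rangle\qquad(0\le i\le N),\tag{6}$$
$$(1-k)\|x-z\|^2\le2\langle x-z,\,x-p\rangle\qquad(j\ge1,\ z\in S_jx).\tag{7}$$
*In particular, $\Gamma$ is closed and convex.*

*Proof.* Let $p\in\Gamma$. Then $R_iA_ip=0$, so (4) gives (6). Since $S_jp=\{p\}$, every $z\in S_jx$ satisfies
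$$\|z-p\|^2\le\mathcal H^2(S_jx,S_jp)\le\|x-p\|^2+k\|x-z\|^2.$$
Expanding $\|z-p\|^2=\|(x-p)-(x-z)\|^2$ gives (7).

Conversely, taking $x=p$ in (6) and (7) gives $R_iA_ip=0$ and $S_jp=\{p\}$, so $p\in\Gamma$. Each inequality defines a closed convex set of points $p$, which proves the last assertion. □

By Banach's principle, the contraction $P_\Gamma\circ g$ has a unique fixed point $\hat x$. With $u:=g(\hat x)-\hat x$, we have
$$\langle u,\,q-\hat x\rangle\le0\quad\forall q\in\Gamma.\tag{8}$$
By (7), $\|v_n-z_n^j\|\le 2\|v_n-\hat x\|/(1-k)$ for all $j$. Hence the series in Step 2 converges absolutely, and the residuals
$$D_n:=\sum_{i=0}^N\beta_{i,n}\tau_{i,n}\|w_{i,n}\|^2,\qquad E_n:=\sum_{j=1}^\infty\gamma_{n,j}\|v_n-z_n^j\|^2$$
are finite.

**Lemma 4.2.** *For all $n\ge n_0$,*
$$\|x_n-v_n\|^2\le fD_n,\qquad\|v_n-y_n\|^2\le(1-\gamma_{n,0})E_n,\tag{9}$$
$$\|y_n-\hat x\|^2\le\|x_n-\hat x\|^2-\sigma(D_n+E_n).\tag{10}$$

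*Proof.* We have
$$x_n-v_n=\sum_{i=0}^N\beta_{i,n}\tau_{i,n}A_i^*w_{i,n},\qquad v_n-y_n=\sum_{j=1}^\infty\gamma_{n,j}(v_n-z_n^j).$$
Since $\tau_{i,n}\|A_i^*w_{i,n}\|^2\le f\|w_{i,n}\|^2$, the Cauchy–Schwarz inequality with weights $\beta_{i,n}$ and $\gamma_{n,j}$, respectively, gives (9). By (6) and (7),
$$\langle x_n-v_n,\,x_n-\hat x\rangle\ge D_n,\qquad 2\langle v_n-y_n,\,v_n-\hat x\rangle\ge(1-k)E_n.$$
Expanding the squares and using (9), we obtain
$$\|v_n-\hat x\|^2\le\|x_n-\hat x\|^2-(2-f)D_n,\qquad \|y_n-\hat x\|^2\le\|v_n-\hat x\|^2-(\gamma_{n,0}-k)E_n.$$
Now (10) follows from (5). □

**Lemma 4.3.** *Suppose that $D_n+E_n\to0$ and $x_n\rightharpoonup\bar x$ along an infinite set $J$ of indices. Then $y_n-x_n\to0$ along $J$, and $\bar x\in\Gamma$.*

*Proof.* All limits are taken along $J$. By (9), $y_n-x_n\to0$ and $v_n\rightharpoonup\bar x$. For each $j$, Remark 3.2 gives
$$\mathrm{dist}^2(v_n,S_jv_n)\le E_n/\gamma_{n,j}\to0,$$
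so $\bar x\in S_j\bar x$ by (H2). For each $i$,
$$D_n\ge\frac{ce\,\|w_{i,n}\|^4}{\|A_i\|^2\|w_{i,n}\|^2+K}.$$
The right side is a strictly increasing function of $\|w_{i,n}\|$ that vanishes at $0$, so $w_{i,n}\to0$. By (4),
$$\|w_{i,n}-R_iA_i\bar x\|^2\le\langle w_{i,n}-R_iA_i\bar x,\ A_i(x_n-\bar x)\rangle\to0,$$
because the first factor converges strongly and the second converges weakly to $0$. Thus $R_iA_i\bar x=0$ for every $i$, and $\bar x\in\Gamma$. □

We can now prove [4, Theorem 4.3].

**Theorem 4.4.** *Assume (H1)–(H3) and (A1)–(A4). Then every sequence $\{x_n\}$ produced by Algorithm 3.1 converges strongly to the unique point $\hat x\in\Gamma$ with $\hat x=P_\Gamma g(\hat x)$.*

*Proof.* Put $\xi_n:=\|x_n-\hat x\|^2$ and $\kappa:=(1-\rho^2)/2$. Step 3 can be written as
$$x_{n+1}-\hat x-\alpha_nu=\alpha_n\big(g(x_n)-g(\hat x)\big)+\delta_n(x_n-\hat x)+\mu_n(y_n-\hat x).$$
Take squared norms. On the left, expand and drop $\alpha_n^2\|u\|^2$. On the right, use the convexity of $\|\cdot\|^2$ and (10). Since $\alpha_n\rho^2+\delta_n+\mu_n=1-2\kappa\alpha_n$, we obtain, for $n\ge n_0$,
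$$\xi_{n+1}-2\alpha_n\langle u,\,x_{n+1}-\hat x\rangle\le(1-2\kappa\alpha_n)\xi_n-\sigma\mu_n(D_n+E_n).\tag{11}$$

Fix $\varepsilon>0$, and suppose that (2) is false. Then the set
$$J:=\{n\ge n_0:\ \xi_{n+1}>\varepsilon\ \text{ and }\ \xi_{n+1}>(1-\kappa\alpha_n)\xi_n\}$$
is infinite. For $n\in J$,
$$(1-2\kappa\alpha_n)\xi_n\le(1-\kappa\alpha_n)^2\xi_n\le(1-\kappa\alpha_n)\xi_{n+1}.$$
Inserting this in (11) and dividing by $\alpha_n$ gives the key inequality
$$\kappa\|x_{n+1}-\hat x\|^2+\sigma\frac{\mu_n}{\alpha_n}(D_n+E_n)\le2\langle u,\,x_{n+1}-\hat x\rangle\qquad\forall n\in J.\tag{12}$$

By (12) and the Cauchy–Schwarz inequality, $\|x_{n+1}-\hat x\|\le2\|u\|/\kappa$ on $J$. So the right side of (12) is bounded, and $\alpha_n/\mu_n\to0$ forces $D_n+E_n\to0$ along $J$. Since $\xi_n\le2\xi_{n+1}$ on $J$, the sequence $\{x_n\}_{n\in J}$ is bounded too. After passing to an infinite subset of $J$, we may assume that $x_n\rightharpoonup\bar x$ along $J$. By Lemma 4.3, $\bar x\in\Gamma$ and
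$$x_{n+1}-x_n=\alpha_n\big(g(x_n)-x_n\big)+\mu_n(y_n-x_n)\to0\quad\text{along }J.$$
Hence $x_{n+1}\rightharpoonup\bar x$ along $J$, and (12) and (8) yield
$$\kappa\varepsilon\le2\langle u,\,\bar x-\hat x\rangle\le0,$$
a contradiction.

Thus the inequality in (2) holds for all $n$ from some index $m$ on. By induction,
$$\xi_n\le\max\Big\{\varepsilon,\ \xi_m\prod_{l=m}^{n-1}(1-\kappa\alpha_l)\Big\}\quad\forall n\ge m.$$
The product tends to $0$ because $\sum_l\alpha_l=\infty$. So $\xi_n\le\varepsilon$ for all large $n$. Since $\varepsilon$ was arbitrary, $x_n\to\hat x$. □

The condition $\mu_n\in[a,b]$ was used only to obtain $\alpha_n/\mu_n\to0$. The same proof therefore gives slightly more.

**Corollary 4.5.** *Theorem 4.4 remains true if the condition $\mu_n\in[a,b]$ in (A1) is replaced by $\alpha_n/\mu_n\to0$.*

## 5 Application

### 5.1 Split variational inequalities with multiple output sets

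As in [4, Section 5], the theorem applies to variational inequalities. For $0\le i\le N$, let $A_i$ and $C_i$ be as in (H1), and let $B_i:C_i\to H_i$ be monotone and continuous. Put $F_i(x,y):=\langle B_ix,\,y-x\rangle$ and $\phi_i:=0$. Then $\mathrm{GEP}(F_i,\phi_i)$ is the set
$$VI(C_i,B_i):=\{x\in C_i:\langle B_ix,\,y-x\rangle\ge0\quad\forall y\in C_i\}.$$
These bifunctions have the properties listed in Remark 2.3, so (H1) holds for any $r_i>0$. Under (H2), (H3), and (A1)–(A4), Algorithm 3.1 therefore converges strongly to $\hat x=P_\Gamma g(\hat x)$, where
$$\Gamma=\bigcap_{j=1}^\infty\mathrm{Fix}(S_j)\cap\bigcap_{i=0}^NA_i^{-1}\big(VI(C_i,B_i)\big).$$

## 6 An example

Without the monotonicity of $F+\phi$, the conclusion can fail even when the resolvents are single-valued and everywhere defined.

**Example 6.1.** Let $N=1$, $H=H_1=\mathbb R$, $A_1=I$, $C=[-1,1]$, and $C_1=\{0\}$. Take $F=F_1=\phi_1=0$, $\phi(x,y)=x(x-y)$, and $r_0=r_1=\frac12$. These bifunctions satisfy [4, Assumption 2.9], but $\phi$ is not monotone.

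For $i=0$, inequality (3) reads $(y-w)(w-2s)\ge0$ for all $y\in C$, so the resolvent is $s\mapsto P_C(2s)$. For $i=1$, the resolvent is $0$. Let $g=0$ and $S_jx=\{x\}$, with $k_j=\frac14$. Then $\Gamma=\{0\}$ and $y_n=v_n$. The parameters
$$\alpha_n=\tfrac1{n+153},\quad\mu_n=\tfrac13,\quad\delta_n=\tfrac23-\alpha_n,\quad\gamma_{n,j}=2^{-j-1},\quad\beta_{0,n}=\tfrac23,\quad\beta_{1,n}=\tfrac13,\quad\theta_{i,n}=\eta_{i,n}=1$$
satisfy (A1)–(A4).

If $\frac14\le x_n\le\frac12$, then $w_{0,n}=-x_n$ and $w_{1,n}=x_n$. Hence
$$v_n=x_n+\frac{x_n^3}{3(x_n^2+1)}\ge\Big(1+\frac1{51}\Big)x_n,\qquad x_{n+1}\ge\Big(1-\alpha_n+\frac1{153}\Big)x_n\ge x_n.$$
If $x_n>\frac12$, then $w_{i,n}\le x_n$ and $0\le\tau_{i,n}<1$ for $i=0,1$. Hence $v_n\ge0$ and $x_{n+1}\ge\delta_nx_n>\frac14$. Consequently, $x_0\ge\frac14$ implies $x_n\ge\frac14$ for all $n$, and the iterates stay away from $\Gamma$.

## 7 Conclusion

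We have proved the strong convergence theorem of [4] for the same algorithm and the same range of parameters. Once the resolvents are defined, the only general tools needed are the metric projection, Banach's principle, and the weak sequential compactness of closed balls. Inequality (12) replaces both the preliminary boundedness argument and the auxiliary lemma on real sequences.

## References

[1] Y. Censor and T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms **8** (1994), 221–239.

[2] K. R. Kazmi and S. H. Rizvi, *Iterative approximation of a common solution of a split generalized equilibrium problem and a fixed point problem for nonexpansive semigroup*, Math. Sci. **7** (2013), Art. 1.

[3] S. Reich and T. M. Tuyen, *Two new self-adaptive algorithms for solving the split common null point problem with multiple output sets in Hilbert spaces*, J. Fixed Point Theory Appl. **23** (2021), Art. 16.

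[4] E. C. Godwin, O. T. Mewomo, and T. O. Alakoya, *On split generalized equilibrium problem with multiple output sets and common fixed points problem*, Demonstr. Math. **56** (2023), DOI: 10.1515/dema-2022-0251.

[5] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl. **241** (2000), 46–55.

[6] S. Saejung and P. Yotkaew, *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal. **75** (2012), 742–750.

[7] H. K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc. (2) **66** (2002), 240–256.

[8] P.-E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal. **16** (2008), 899–912.

[9] S. He and C. Yang, *Solving the variational inequality problem defined on intersection of finite level sets*, Abstr. Appl. Anal. **2013** (2013), Art. ID 942315.

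[10] K. Aoyama and F. Kohsaka, *Viscosity approximation process for a sequence of quasinonexpansive mappings*, Fixed Point Theory Appl. **2014** (2014), Art. 17.

[11] K. Aoyama, *Approximation of fixed points of nonexpansive mappings and quasinonexpansive mappings in a Hilbert space*, arXiv:1709.08901 (2017).

[12] H. Khatibzadeh and V. Mohebbi, *On the iterations of a sequence of strongly quasi-nonexpansive mappings with applications*, arXiv:1611.02979 (2016).

[13] P. Barros, V. Guigues, R. Behling, and L.-R. Santos, *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*, arXiv:2601.14451 (2026).

[14] F. E. Browder, *Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces*, Arch. Ration. Mech. Anal. **24** (1967), 82–90.

[15] H. K. Xu, *Viscosity approximation methods for nonexpansive mappings*, J. Math. Anal. Appl. **298** (2004), 279–291.

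[16] H. H. Bauschke and P. L. Combettes, *A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces*, Math. Oper. Res. **26** (2001), 248–264.

[17] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student **63** (1994), 123–145.

[18] P. L. Combettes and S. A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal. **6** (2005), 117–136.
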